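# Rademacher Complexity and the Minimax Risk of Forecasting Stationary Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, how well a stationary sequence can be forecast relative to the best member of a bounded class of predictors. If the law of the covariates is known, the minimax excess risk is a Rademacher average, no larger than the ordinary Rademacher complexity of the dependent sample. If only their marginal is known, it is the i.i.d. Rademacher complexity, up to $L^1$ approximation of the class. Neither result assumes mixing, and together they show that independent covariates are the worst case. If nothing is known, one further term appears, and it is calculable from the data. For classes of pseudo-dimension $d$ and every rate of $\beta$-mixing, the minimax risk is then of order $\sqrt{d/n}+\min_\tau\{d\tau/n+\beta(\tau)\}$. The upper bounds hold for all convex Lipschitz losses, and the lower bounds for absolute loss.

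## 1 Introduction

Learning theory asks how much worse a rule fitted to $n$ observations will predict than the best member of a class $\mathcal G$. For i.i.d. pairs $(X_t,Y_t)$ and a Lipschitz loss, the gap is at most a constant times the Rademacher complexity
$$
\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{t=1}^n\xi_t\,g(X_t),
$$
where the $\xi_t$ are independent fair signs (Bartlett and Mendelson, 2002). For time series the standard answers are weaker. One can assume mixing and cut the data into blocks, which replaces $n$ by the number of blocks (Yu, 1994; Mohri and Rostamizadeh, 2009). Or one can treat the data as adversarial and use sequential complexities, which do not tend to zero even for thresholds on the line (Rakhlin et al., 2015).

McDonald and Shalizi (2011) proposed that neither sacrifice is needed, and that under stationarity alone the ordinary Rademacher complexity governs forecasting. Their formal claim was that it bounds the largest gap between risk and training error. That claim is false. Take the stationary Markov chain on $\{0,1\}$ which changes state with probability $n^{-2}$, and the constant forecasts $0$ and $1$ under absolute loss. Both have risk $1/2$, and the Rademacher complexity is $O(n^{-1/2})$. Yet with probability at least $1-1/n$, one of them has training error zero.

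This chain is nevertheless easy to forecast, because the persistence which hides the risks also reveals the next value. We show that the proposal is correct when read as a statement about forecasting. For every stationary covariate process there is a forecaster whose excess risk is at most a universal constant times the ordinary Rademacher complexity, however the outcomes are generated. A slight refinement of the complexity gives a matching lower bound for every class. The only cost of dependence is that of learning the marginal distribution of the covariates. This cost is additive, and we find its exact order for VC classes under every rate of $\beta$-mixing.

§2 defines the risks and complexities. §3 states the bounds, proves the main one, and presents the inequalities behind them. §4 compares the results with earlier work and gives examples. The remaining proofs are in the Appendix.

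## 2 Forecasts, Complexity, and Majorizing Measures

**Notation.** The sequence $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, is strictly stationary, and $Z_i^j=(Z_i,\dots,Z_j)$. Outcomes $Y_t$ lie in $[-1,1]$. Covariates $X_t$ lie in a standard Borel space $\mathcal X$ and may contain past outcomes. The covariate sequence has law $Q$ and marginal $\mu$, and $\mu^{\mathbb Z}$ is the i.i.d. law with this marginal.

The class $\mathcal G$ is a nonempty countable set of measurable functions $\mathcal X\to[-1,1]$. A **prior** is a finitely supported probability on measurable functions $\mathcal X\to[-1,1]$. We write $\nu f=\int f\,d\nu$, and $\nu_x=\sum_t\delta_{x_t}$ for a finite sequence $x$. The letters $C$ and $c$ denote positive universal constants which may change from line to line.

### 2.1 Forecast Risk

Unless stated otherwise, the loss $\ell(y,a)$ is continuous on $[-1,1]\times\mathbb R$, and is convex and $1$-Lipschitz in the forecast $a$. The absolute, quantile, hinge and logistic losses all qualify.

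**Definition 1 (Forecast risk).** A **forecaster** is a measurable real function $F$ of $(Z_1^n,X_{n+1})$. Its **excess risk** is $R(F)-\inf_{g\in\mathcal G}R(g)$, where
$$
R(F)=\mathbb E\,\ell\big(Y_{n+1},F(Z_1^n,X_{n+1})\big),\qquad R(g)=\mathbb E\,\ell(Y_1,g(X_1)).
$$
The **minimax risk** $\mathcal E_n(Q)$ is the infimum over $F$ of the largest excess risk over all stationary processes whose covariates have law $Q$. We write $\overline{\mathcal E}_n(\mu)$ when the processes are only required to have covariate marginal $\mu$.

The comparator is the best predictor for the process, so it does not depend on the sample. This is what will let us avoid sequential complexities. Stationarity also turns average performance into performance at the next step.

**Lemma 2.** *Let $T\subset\{1,\dots,n\}$ be nonempty, and let $a_t=a_t(Z_1^{t-1},X_t)$, $t\in T$, be bounded prediction rules. There is a forecaster with $R(F)\le|T|^{-1}\sum_{t\in T}\mathbb E\,\ell(Y_t,a_t)$ for every stationary process.*

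*Proof.* Take $F=|T|^{-1}\sum_{t\in T}a_t(Z_{n-t+2}^n,X_{n+1})$. The loss is convex, and $Z_{n-t+2}^{n+1}$ has the law of $Z_1^t$. ∎

### 2.2 Rademacher Complexity

For a prior $\pi$ on $\mathcal G$ and $x\in\mathcal X^n$, let
$$
B(\pi,x)=\max\ \mathbb E\sum_{t=1}^n\xi_t\,\hat g(x_t),
$$
where the maximum is over all couplings of $\hat g\sim\pi$ with a uniform $\xi\in\{-1,1\}^n$. This is Fernique's functional (see van Handel, 2025). The couplings form a polytope which does not depend on $x$, so an optimal vertex can be chosen measurably in $x$.

**Definition 3 (Rademacher complexities).** The **empirical Rademacher complexity** is
$$
\widehat{\mathfrak R}_n(\mathcal G)=\mathbb E_\xi\sup_{g\in\mathcal G}\frac1n\sum_{t=1}^n\xi_tg(X_t)=\frac1n\sup_\pi B(\pi,X_1^n),
$$
and the **Rademacher complexity** is $\mathfrak R_n(\mathcal G,Q)=\mathbb E_Q\widehat{\mathfrak R}_n(\mathcal G)$. Its two refinements are
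$$
\mathfrak R_n^\perp(\mathcal G,Q)=\frac1n\sup_\pi\mathbb E_QB(\pi,X_1^n),\qquad
\mathfrak R_n^*(\mathcal G,\mu)=\inf_{\mathcal F}\Big\{\mathfrak R_n(\mathcal F,\mu^{\mathbb Z})+\sup_{g\in\mathcal G}\inf_{f\in\mathcal F}\mu|g-f|\Big\},
$$
where $\mathcal F$ ranges over countable, uniformly bounded classes.

In $\mathfrak R_n^\perp$, the function chosen to fit the noise must be independent of the covariates. In $\mathfrak R_n^*$, the class may first be replaced by an $L^1$ approximation. Clearly $\mathfrak R_n^\perp(\mathcal G,Q)\le\mathfrak R_n(\mathcal G,Q)$ and $\mathfrak R_n^*(\mathcal G,\mu)\le\mathfrak R_n(\mathcal G,\mu^{\mathbb Z})$.

Any lower bound needs some such refinement. Let $\mu$ be uniform on $n^2$ points, and let $\mathcal G$ consist of the indicators of sets with at most $n$ points. The i.i.d. Rademacher complexity is of order one, but the forecast $0$ has excess risk at most $1/n$.

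### 2.3 Majorizing Measures

For $k\in\mathbb Z$, put $\phi_k(a)=\min(4^ka^2,1)$. Then
$$
\phi_k(a+b)\le2\phi_k(a)+2\phi_k(b),\qquad\sum_k2^{-k}\phi_k(a)\le4|a|,\qquad\sum_k2^{-k}\phi_k(2)=6.\tag{1}
$$
For a prior $q$ and a real function $z$ on its support, the Gibbs variational formula reads
$$
\Lambda_q(z):=-\log\sum_uq(u)e^{-z(u)}=\min_\rho\Big\{\mathrm{KL}(\rho\|q)+\sum_u\rho(u)z(u)\Big\}.\tag{2}
$$
Thus $\Lambda_q(z)$ is convex in $q$ and concave in $z$. For constants $K\ge1$ and $b$,
$$
z\le Kz'+b\quad\Longrightarrow\quad\Lambda_q(z)\le K\Lambda_q(z')+b.\tag{3}
$$

**Definition 4 (Majorizing functional).** For $g:\mathcal X\to[-1,1]$, a prior $q$ and a finite measure $\nu$ on $\mathcal X$, let
$$
M(g,q,\nu)=\sum_{k\in\mathbb Z}2^{-k}\Phi_k,\qquad\Phi_k=-\log\sum_uq(u)\exp\{-\nu\phi_k(g-u)\}.
$$

The functional is small when $q$ puts enough mass near $g$ at every resolution. We have $0\le\Phi_k\le\nu(\mathcal X)\phi_k(2)$. Hence $M$ is continuous in $q$, and $M\le6\nu(\mathcal X)$.

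## 3 Risk Bounds

We first treat forecasters which know the law or the marginal of the covariates, and then forecasters which know nothing. All the upper bounds come from one prediction rule, given in §3.3, with different choices of prior.

### 3.1 Stationary Minimax Bounds

In this subsection $\mathcal G$ is totally bounded in $L^1(\mu)$. The assumption only serves to reduce to finite classes, and it does not affect the constants.

**Theorem 5.** *For every stationary law $Q$ with marginal $\mu$, and every $n$,*
$$
\mathcal E_n(Q)\le C\,\mathfrak R_n^\perp(\mathcal G,Q)\le C\,\mathfrak R_n(\mathcal G,Q),\qquad
\overline{\mathcal E}_n(\mu)\le C\,\mathfrak R_n^*(\mathcal G,\mu)\le C\,\mathfrak R_n(\mathcal G,\mu^{\mathbb Z}).
$$
*For absolute loss, conversely,*
$$
\mathcal E_n(Q)\ge\tfrac12\,\mathfrak R_n^\perp(\mathcal G,Q),\qquad
\overline{\mathcal E}_n(\mu)\ge\mathcal E_n(\mu^{\mathbb Z})\ge c\,\mathfrak R_n^*(\mathcal G,\mu).
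$$

Neither mixing nor ergodicity is assumed. The covariates may be deterministic, and outcomes may feed back into later covariates. The proof uses three inequalities stated in §3.3.

*Proof of Thm. 5.* For the upper bounds we may take $\mathcal G$ finite. Indeed, passing to a finite $\epsilon$-net in $L^1(\mu)$ raises $\inf_gR(g)$ by at most $\epsilon$ and increases none of the complexities. Write $X=X_1^n$.

*Known law.* The function $\sum_g\pi(g)\,\mathbb E_QM(g,q,\nu_X)$ is continuous, linear in $\pi$ and convex in $q$, where both range over priors on $\mathcal G$. Apply the minimax theorem, then choose $q=\pi$, then use Lem. 12:
$$
\min_q\max_g\mathbb E_QM(g,q,\nu_X)\le\max_\pi\mathbb E_Q\sum_g\pi(g)M(g,\pi,\nu_X)\le Cn\,\mathfrak R_n^\perp(\mathcal G,Q).\tag{4}
$$
Run the rule of Thm. 11 with the minimizing prior. That theorem holds for every sequence. So for any joint law of covariates and outcomes, and each $g\in\mathcal G$,
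$$
\frac1n\sum_{t=1}^n\mathbb E\,\ell(Y_t,a_t)\le R(g)+\frac{54}n\,\mathbb E_QM(g,q,\nu_X).\tag{5}
$$
Lem. 2 gives the bound on $\mathcal E_n(Q)$.

*Known marginal.* For every $g$, every $q$ and every $Q$ with marginal $\mu$, we claim that
$$
\mathbb E_QM(g,q,\nu_X)\le M(g,q,n\mu)\le2\,\mathbb E_{\mu^{\mathbb Z}}M(g,q,\nu_X).\tag{6}
$$
The first inequality follows from the concavity of $\Lambda_q$. For the second, put $z(u)=n\mu\phi_k(g-u)$. Since $e^{-s}\le1-s/2$ on $[0,1]$, independence gives $\mathbb E\exp\{-\nu_X\phi_k(g-u)\}\le e^{-z(u)/2}$. Jensen's inequality and (3) then give $\mathbb E\Phi_k\ge\Lambda_q(z/2)\ge\Lambda_q(z)/2$, which proves (6).

Now take the prior which (4) provides for $\mu^{\mathbb Z}$. By (6),
$$
\max_gM(g,q,n\mu)\le Cn\,\mathfrak R_n^\perp(\mathcal G,\mu^{\mathbb Z}).\tag{7}
$$
By (5) and (6), this one prior serves every $Q$ with marginal $\mu$. Hence $\overline{\mathcal E}_n(\mu)\le C\mathfrak R_n^\perp(\mathcal G,\mu^{\mathbb Z})$.

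Next, given $\mathcal F$, assign to each $g$ some $f_g\in\mathcal F$. If $\hat g$ is independent of $X$, then
$$
\mathbb E\frac1n\sum_t\xi_t\hat g(X_t)\le\mathbb E\frac1n\sum_t\xi_tf_{\hat g}(X_t)+\sup_g\mu|g-f_g|.
$$
Therefore $\mathfrak R_n^\perp(\mathcal G,\mu^{\mathbb Z})\le\mathfrak R_n^*(\mathcal G,\mu)$, which completes the upper bounds.

*Lower bounds.* Fix a prior $\pi$ on $\mathcal G$, and optimal couplings in $B(\pi,x)$. For each $g$ in the support of $\pi$ we build a stationary process $P_g$.

Draw the covariates from $Q$. Cut time into blocks of length $n$, alternately active and idle, with an independent phase which is uniform modulo $2n$. Given the covariates and the phase, generate outcomes independently across blocks. On an idle block they are independent fair signs. On an active block with covariates $x$, they follow the conditional law of $\xi$ given $\hat g=g$ in the optimal coupling for $x$.

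Since $|y-a|=1-ya$ when $y=\pm1$ and $|a|\le1$,
$$
\sum_g\pi(g)R_{P_g}(g)=1-\frac1{2n}\mathbb E_QB(\pi,X).
$$
Now consider the mixture $\sum_g\pi(g)P_g$, and condition on the phase and all the covariates. If time $n+1$ is idle, then $Y_{n+1}$ is a fair sign independent of $Y_1^n$. If it is active, then $\{1,\dots,n+1\}$ meets only one active block. Averaging over $g\sim\pi$ makes the outcomes of that block uniform, so again $Y_{n+1}$ is a fair sign independent of $Y_1^n$. Every forecaster therefore has $\sum_g\pi(g)R_{P_g}(F)\ge1$. This proves $\mathcal E_n(Q)\ge\frac12\mathfrak R_n^\perp(\mathcal G,Q)$.

Finally, (7) and Lem. 13 give $\mathfrak R_n^*(\mathcal G,\mu)\le C\mathfrak R_n^\perp(\mathcal G,\mu^{\mathbb Z})$ for finite classes. Passing to an $\epsilon$-net lowers $\mathfrak R_n^*$ by at most $\epsilon$, so this inequality holds for $\mathcal G$ as well. The last bound follows. ∎

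The theorem contains the following comparison.

**Corollary 6 (Independence is the worst case).** *For absolute loss and every stationary $Q$ with marginal $\mu$,*
$$
\mathcal E_n(Q)\le\overline{\mathcal E}_n(\mu)\le C\,\mathcal E_n(\mu^{\mathbb Z}).
$$

The marginal need not be known exactly. By (3), if the true marginal is at most $K\mu$, the bound for the forecaster built for $\mu$ worsens by a factor of at most $K$.

The theorem also gives fast rates through local complexities, an extension which McDonald and Shalizi left open. Let $\mathcal G(f,r)=\{g\in\mathcal G:\|g-f\|_{L^2(\mu)}\le r\}$. Let $N(r)$ be the least number of such sets, with $f\in\mathcal G$, needed to cover $\mathcal G$.

**Corollary 7.** *For squared loss,*
$$
\overline{\mathcal E}_n(\mu)\le\inf_{r>0}\Big\{\frac{8\log N(r)}n+C\sup_{f\in\mathcal G}\mathfrak R_n\big(\mathcal G(f,r),\mu^{\mathbb Z}\big)\Big\}.
$$

### 3.2 Empirical Bounds

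When nothing is known about the process, we choose the prior from the first half of the data. Let $n\ge2$ and $m=\lfloor n/2\rfloor$. Let $\hat\mu_1$ and $\hat\mu_2$ be the empirical distributions of $X_1^m$ and $X_{m+1}^{2m}$, and define
$$
\hat\kappa_m=\sum_k2^{-k}\sup_{g,u\in\mathcal G}(\hat\mu_2-2\hat\mu_1)\,\phi_k(g-u).
$$
For a $\pm1$-valued class this is $6\sup_{g,u}(\hat\mu_2-2\hat\mu_1)\{g\ne u\}$. It is small unless two predictors which nearly agree on the first half disagree much more on the second. It does not require the halves to estimate any risk accurately.

**Theorem 8 (Empirical bound).** *There are prediction rules $a_t$, depending only on $\mathcal G$, $\ell$ and $n$, such that on every sample*
$$
\frac1m\sum_{t=m+1}^{2m}\ell(Y_t,a_t)\le\inf_{g\in\mathcal G}\frac1m\sum_{t=m+1}^{2m}\ell(Y_t,g(X_t))+C\Big(\widehat{\mathfrak R}_m(\mathcal G)+\hat\kappa_m+\frac1m\Big).
$$
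*Hence one forecaster has excess risk at most $C(\mathfrak R_m(\mathcal G,Q)+\mathbb E\hat\kappa_m+1/m)$ for every stationary process.*

Mixing is needed only to control $\hat\kappa_m$. Let $\beta(\tau)$ be the total variation distance, taken as a supremum over events, between the law of $(X_{-\infty}^0,X_\tau^\infty)$ and the product of its two marginals.

**Corollary 9.** *If $\tau$ divides $m$, then $\mathbb E_Q\hat\kappa_m\le\mathbb E_{\mu^{\mathbb Z}}\hat\kappa_{m/\tau}+18\beta(\tau)$.*

Blocking thus leaves the sample size in the Rademacher term untouched. For VC classes, a more careful prior gives the exact rate. Recall that the **pseudo-dimension** of $\mathcal G$ is the VC dimension of the sets $\{(x,s):g(x)>s\}$.

**Theorem 10 (The cost of an unknown marginal).** *Let $d\ge1$.*

*(a) If $\mathcal G$ has pseudo-dimension at most $d$, there is a forecaster, depending only on $\mathcal G$, $d$, $\ell$ and $n$, whose excess risk for every stationary process is at most*
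$$
C\Big(\sqrt{\frac dn}+\min_{\tau\ge1}\Big\{\frac{d\tau}n+\beta(\tau)\Big\}\Big).
$$

*(b) There is a $\pm1$-valued class of pseudo-dimension $d$ for which this is optimal under absolute loss. Precisely, let $n\ge d$, and let $b(1)\ge b(2)\ge\cdots$ lie in $[0,1]$. Every forecaster has excess risk at least*
$$
c\Big(\sqrt{\frac dn}+\min_{\tau\ge1}\Big\{\frac{d\tau}n+b(\tau)\Big\}\Big)
$$
*on some stationary process for which the mixing coefficients of the whole sequence $(Z_t)$ are at most $b(\tau)$ for all $\tau$.*

The forecaster in (a) does not use the mixing coefficients, and the outcomes need not mix at all. Taking $b\equiv1$ in (b) shows that knowledge of the marginal cannot simply be dropped from Thm. 5.

### 3.3 The Underlying Inequalities

The prediction rule takes only a prior $q$ as input. For $k\in\mathbb Z$ and $u,v$ in the support of $q$, let $f_k^{uv}$ be the function $2^k(u-v)$ clipped to $[-1/2,1/2]$. Put $\bar u=\sum_uq(u)u$. At time $t$ the rule predicts
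$$
a_t=\bar u(x_t)+\sum_{k\in\mathbb Z}2^{-k}b_{k,t},\qquad
b_{k,t}=\frac{\sum_{u,v}q(u)q(v)\,W^{uv}_{k,t-1}\,f_k^{uv}(x_t)}{\sum_{u,v}q(u)q(v)\,W^{uv}_{k,t-1}}.\tag{8}
$$
The weights are $W_{k,t}^{uv}=\prod_{i\le t}(1+s_if_k^{uv}(x_i))$, where $-s_i\in[-1,1]$ is the right derivative of $\ell(y_i,\cdot)$ at $a_i$.

The series in (8) converges absolutely, with a bound depending only on $t$. Indeed, $|b_{k,t}|\le1/2$ always, and the antisymmetry $f_k^{uv}=-f_k^{vu}$ gives $b_{k,t}=O(t4^k)$ as $k\to-\infty$.

**Theorem 11.** *For every $n$, every sequence $(x_t,y_t)_{t\le n}$ and every $g:\mathcal X\to[-1,1]$, the rule (8) satisfies*
$$
\sum_{t=1}^n\big[\ell(y_t,a_t)-\ell(y_t,g(x_t))\big]\le54\,M(g,q,\nu_x).
$$

The right side involves only the covariates which actually occurred, and not their order. The next lemma connects it to Rademacher averages. It is a distributional form of the Bernoulli theorem of Bednorz and Latała (2014), and we claim no novelty for it; compare Liu and Zadik (2026). We derive the version we need by the lifting argument of Liu (2025).

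**Lemma 12.** *For every prior $\pi$ and every $x\in\mathcal X^n$,*
$$
\sum_g\pi(g)M(g,\pi,\nu_x)\le C\,B(\pi,x).
$$

The last inequality goes in the opposite direction.

**Lemma 13.** *If $\mathcal G$ is finite, then $n\,\mathfrak R_n^*(\mathcal G,\mu)\le54\max_{g\in\mathcal G}M(g,q,n\mu)$ for every prior $q$.*

## 4 Discussion

We now place these bounds among earlier ones, give two examples, and note what remains open.

### 4.1 Relationship with Earlier Work

Table 1 compares the rates for a class of VC dimension $d$.

| Assumption on the data | Must be known | Reference | Excess risk |
|---|---|---|---|
| I.i.d. | Nothing | Bartlett and Mendelson (2002) | $\sqrt{d/n}$ |
| $\beta$-mixing, blocks of length $\tau$ | Nothing | Mohri and Rostamizadeh (2009) | $\sqrt{d\tau/n}$ plus a mixing term |
| Adversarial | Nothing | Rakhlin et al. (2015) | No rate in terms of $d$ |
| Bounded conditional densities | Base measure | Haghtalab et al. (2021) | $\sqrt{d/n}$ up to logarithms |
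| Stationary | Covariate marginal | Thm. 5 | $\sqrt{d/n}$ |
| Stationary, mixing covariates | Nothing | Thm. 10 | $\sqrt{d/n}+d\tau/n+\beta(\tau)$ |

*Table 1: Rates for VC classes, omitting constants.*

Blocking bounds control the risk on an independent copy of the data, as do bounds under Dobrushin's condition (Dagan et al., 2019). For that target the loss of sample size is real, since a series may hold each value for about $\tau$ steps. Our target is the next observation of the same series.

For squared loss, Ziemann and Tu (2022) and Ziemann et al. (2024) move the mixing time into a burn-in or a higher-order term. They need moment-equivalence conditions, and in the misspecified case their leading term involves the long-run variance of the noise. The leading term of Thm. 10 does not depend on the process at all.

In online learning, the ordinary Rademacher complexity is known to govern regret when the covariates are revealed in advance (Cesa-Bianchi and Lugosi, 1999) or are i.i.d. (Rakhlin et al., 2011). Smoothed analysis constrains the law of each covariate given the past (Haghtalab et al., 2021; Blanchard et al., 2026). Foster et al. (2017) allow arbitrary sequences but need the class to satisfy a martingale decoupling inequality. These works compete with the best predictor in hindsight. Thm. 5 competes with the best predictor for the process, and in exchange it restricts neither the conditional laws nor the geometry of the class.

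Several of our tools are borrowed.

- For VC classes and a known marginal, a single net (Benedek and Itai, 1991) with exponential weights already gives $\sqrt{d\log n/n}$. The new content of Thm. 5 is the constant-factor answer for general classes and covariate laws.
- The rule (8) combines the multiplicative update of Cesa-Bianchi et al. (2007), online chaining (Cesa-Bianchi and Lugosi, 1999; Gaillard and Gerchinovitz, 2015), and chaining with priors (Audibert and Bousquet, 2007).
- Fixing a prior, averaging over the sample and then applying convex duality is the method of Bednorz and Martynek (2022).
- Han et al. (2021) use the averaging of Lem. 2 for Markov chains. The two-stage aggregation in Cor. 7 follows Rakhlin et al. (2017).
- Covers built from i.i.d. covariates appear in Lazaric and Munos (2009), Alon et al. (2019) and Hopkins et al. (2022). The exchange argument in the proof of Thm. 10 resembles one of Barber and Pananjady (2025).

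### 4.2 Examples and Algorithms

Consider first a deterministic system $X_{t+1}=S(X_t)$, where the unknown map $S$ preserves a known probability $\mu$, such as volume on a torus, and $X_0\sim\mu$. Let $Y_t\in[-1,1]$ be a function of $X_{t+1}$. When $\mu$ has no atoms, this process is not $\beta$-mixing, and its conditional laws are point masses. Thm. 5 still gives one forecaster which attains the i.i.d. Rademacher bound for all such $S$. Every known i.i.d. complexity estimate, for trees, kernels or neural networks, carries over.

Consider next an autoregression with $p$ lags, $X_t=Y_{t-p}^{t-1}$. Suppose the law of $Y$ is unknown and its mixing coefficients are at most $e^{-\tau/\tau_0}$. Taking $\tau=p+\lceil\tau_0\log n\rceil$ in Thm. 10 gives excess risk of order
$$
\sqrt{\frac dn}+\frac{d(p+\tau_0\log n)}n.
$$
Blocking gives the square root of the second term. The i.i.d. rate therefore survives until $p+\tau_0\log n$ reaches about $\sqrt{n/d}$.

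In each case the procedure is the same:

1. Choose a prior, from the marginal or from earlier covariates.
2. Run (8) from each of a range of past starting times.
3. Average the resulting forecasts, as in Lem. 2.

### 4.3 Conclusion

Rademacher complexity does not control the estimation of risks from a stationary sequence. It does control forecasting, and after a slight refinement it characterizes the minimax risk whenever the covariate law or marginal is known. Mixing matters only for learning the marginal.

The results have limits. The forecaster is an aggregate rather than a member of $\mathcal G$, the one-step bounds hold in expectation, and we make no claim of computational efficiency. With an unknown marginal, our lower bound is for the worst class of each dimension. A class-by-class answer in that case, and an exact one for squared loss, remain open.

## A Remaining Proofs

Thm. 11 and Lem. 13 both rest on the following decomposition.

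**Lemma 14.** *Fix $g$, $q$ and $\nu$, and let $M=M(g,q,\nu)$. There are probabilities $\sigma_k$ on pairs from the support of $q$ with the following property. Put*
$$
h_k=\sum_{u,v}\sigma_k(u,v)f_k^{uv},\qquad
c_k=\mathrm{KL}(\sigma_k\|q\otimes q)+\sum_{u,v}\sigma_k(u,v)\,\nu\big[(f_k^{uv})^2\big].
$$
*Then $\tilde g=\bar u+\sum_k2^{-k}h_k$ converges absolutely and uniformly, and*
$$
\sum_k2^{-k}c_k\le6M,\qquad\nu|g-\tilde g|\le48M.
$$

*Proof.* Let $\rho_k(u)\propto q(u)e^{-\nu\phi_k(g-u)}$. Draw $u_k\sim\rho_k$ independently, and let $\sigma_k$ be the law of $(u_k,u_{k-1})$. Since $\rho_k$ attains the minimum in (2),
$$
\Phi_k=K_k+D_k,\qquad K_k=\mathrm{KL}(\rho_k\|q),\qquad D_k=\mathbb E\,\nu\phi_k(g-u_k).
$$
We have $(f_k^{uv})^2\le\phi_k(u-v)$ and $\phi_k\le4\phi_{k-1}$. With (1), this gives
$$
c_k\le K_k+K_{k-1}+2D_k+8D_{k-1}.
$$
Multiplying by $2^{-k}$ and summing proves the first bound.

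For $k\le-2$ there is no clipping, so $2^{-k}h_k=\mathbb Eu_k-\mathbb Eu_{k-1}$. Moreover $\mathbb Eu_k=\bar u+O(4^k)$ uniformly as $k\to-\infty$, and $|h_k|\le1/2$ for all $k$. The series therefore converges as claimed.

For the second bound, fix $j\le-4$. We show that at every point of $\mathcal X$,
$$
\Big|g-u_j-\sum_{k>j}2^{-k}f_k^{u_ku_{k-1}}\Big|\le48\sum_{k>j}2^{-k}\phi_k(g-u_k).\tag{9}
$$
Call $k$ good if $|g-u_k|\le2^{-k}/6$ at this point. The index $j$ is good. If $k-1$ and $k$ are both good, then $2^k|u_k-u_{k-1}|\le1/2$, so the $k$th term is not clipped. If all $k\ge j$ are good, the series telescopes and the left side of (9) vanishes.

Otherwise, let $l>j$ be the first bad index. The left side of (9) is at most
$$
|g-u_{l-1}|+\sum_{k\ge l}2^{-k-1}\le\tfrac43\,2^{-l},
$$
while $\phi_l(g-u_l)\ge1/36$. This proves (9). Take expectations, let $j\to-\infty$, and integrate against $\nu$. The result is $\nu|g-\tilde g|\le48\sum_k2^{-k}D_k\le48M$. ∎

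*Proof of Thm. 11.* Apply Lem. 14 with $\nu=\nu_x$. Let $\overline W_{k,t}=\sum_{u,v}q(u)q(v)W^{uv}_{k,t}$. Then $\overline W_{k,0}=1$ and $\overline W_{k,t}=\overline W_{k,t-1}(1+s_tb_{k,t})$, so
$$
\log\overline W_{k,n}\le\sum_ts_tb_{k,t}.
$$
In the other direction, $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Using $\sigma_k$ in (2) gives
$$
\log\overline W_{k,n}\ge\sum_{u,v}\sigma_k(u,v)\log W^{uv}_{k,n}-\mathrm{KL}(\sigma_k\|q\otimes q)\ge\sum_ts_th_k(x_t)-c_k.
$$
Hence $\sum_ts_t(h_k(x_t)-b_{k,t})\le c_k$. By convexity of the loss,
$$
\sum_t\big[\ell(y_t,a_t)-\ell(y_t,g(x_t))\big]\le\sum_ts_t(g(x_t)-a_t)\le\nu_x|g-\tilde g|+\sum_k2^{-k}c_k\le54M.\qquad∎
$$

*Proof of Lem. 13.* Apply Lem. 14 to each $g$ with $\nu=n\mu$, and take $\mathcal F=\{\tilde g:g\in\mathcal G\}$. Write $M^*=\max_gM(g,q,n\mu)$. Then $n\mu|g-\tilde g|\le48M^*$.

For i.i.d. $X_t\sim\mu$, put
$$
G_k=\sum_{u,v}q(u)q(v)\exp\Big\{\sum_t\xi_tf_k^{uv}(X_t)-n\mu\big[(f_k^{uv})^2\big]\Big\}.
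$$
This does not depend on $g$. Since $\cosh z\le1+z^2$ for $|z|\le1/2$, we have $\mathbb EG_k\le1$, and so $\mathbb E\log G_k\le0$. By (2), $\sum_t\xi_th_k(X_t)\le c_k+\log G_k$ for each $g$. Therefore
$$
\max_g\sum_t\xi_t\tilde g(X_t)\le\sum_t\xi_t\bar u(X_t)+6M^*+\sum_k2^{-k}\log G_k.
$$
The last series converges uniformly, because $|\log G_k|\le n$ and, by antisymmetry, $\log G_k=O(4^k)$ as $k\to-\infty$. Taking expectations gives $n\mathfrak R_n(\mathcal F,\mu^{\mathbb Z})\le6M^*$. ∎

The proof of Lem. 12 uses the following result. It is Theorem 1.1 of Bednorz and Latała (2014), combined with the majorizing measure theorem (Talagrand, 2021, Ch. 2).

**Proposition 15 (Bernoulli theorem).** *There is a universal constant $L$ with the following property. Let $T\subset\mathbb R^N$ be finite and nonempty, let $b(T)=\mathbb E\max_{v\in T}\langle\xi,v\rangle$, and let $\gamma>Lb(T)$. Then there are sets $T_j\subset\mathbb R^N$, with $|T_0|=1$ and $|T_j|\le2^{2^j}$, such that every $v\in T$ can be written as $v'+w$ with*
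$$
\|v'\|_1\le\gamma,\qquad\sum_{j\ge0}2^{j/2}\operatorname{dist}_2(w,T_j)\le\gamma.
$$

*Proof of Lem. 12.* For a vector $v$, write $\phi_k(v)=\sum_i\phi_k(v_i)$. For a finitely supported random vector $V$ with an independent copy $V'$, put
$$
\Psi_k(V)=-\mathbb E\log\mathbb E\big[e^{-\phi_k(V-V')}\mid V\big],\qquad J(V)=\sum_k2^{-k}\Psi_k(V).
$$
We must bound $J(V)$ for $V=(\hat g(x_t))_{t\le n}$ with $\hat g\sim\pi$.

*Step 1.* If the vector $A$ is a function of $V$, with Shannon entropy $H(A)$, then
$$
\Psi_k(V)\le H(A)+4\,\mathbb E\phi_k(V-A).\tag{10}
$$
To see this, let $V''$ be a conditionally independent copy of $V$ given $A$, and use its conditional law as $\rho$ in (2). The expected divergence is $H(A)$, and $\mathbb E\phi_k(V-V'')\le4\mathbb E\phi_k(V-A)$ by (1).

*Step 2.* For every finitely supported $V$ and every finite nonempty $T$, we show that
$$
J(V)\le108L\,b(T)+32\,\mathbb E\operatorname{dist}_1(V,T).\tag{11}
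$$
Fix $\gamma>Lb(T)$. By Prop. 15, $V=U+W$, where $U$ and $W$ are functions of $V$ satisfying
$$
\|U\|_1\le\gamma+\operatorname{dist}_1(V,T),\qquad\sum_j2^{j/2}d_j\le\gamma,\qquad d_j:=\operatorname{dist}_2(W,T_j).
$$
By (10) and (1), any functions $A_k$ of $W$ satisfy
$$
J(V)\le32\,\mathbb E\|U\|_1+\sum_k2^{-k}\Big(H(A_k)+8\cdot4^k\,\mathbb E\|W-A_k\|_2^2\Big).
$$
If $2^k\le1/\gamma$, let $A_k$ be the single point of $T_0$. Since $d_0\le\gamma$, these terms total at most $16\gamma$.

If $2^k>1/\gamma$, let $j_k$ be the least $j\ge0$ with $2^kd_j\le2^{j/2}$, and let $A_k$ be a point of $T_{j_k}$ nearest to $W$. Then $4^k\|W-A_k\|_2^2\le2^{j_k}$. Assigning weight $2^{-j-1}2^{-2^j}$ to each point of $T_j$ defines a subprobability, so
$$
H(A_k)\le\mathbb E\big(j_k+1+2^{j_k}\big)\log2\le2\,\mathbb E2^{j_k}.
$$
These terms therefore total at most $10\,\mathbb E\sum_{k:\,2^k>1/\gamma}2^{j_k-k}$.

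In this sum, the indices with $j_k=0$ contribute at most $2\gamma$. If $j_k=j\ge1$, minimality gives $2^{-k}<2^{-(j-1)/2}d_{j-1}$. So the indices with $j_k=j$ contribute at most $4\cdot2^{(j-1)/2}d_{j-1}$, and the whole sum is at most $6\gamma$. Adding up and letting $\gamma\downarrow Lb(T)$ proves (11).

*Step 3.* By linear programming duality there are functions $\alpha$ and $\psi$ such that
$$
\sum_te_tg(x_t)\le\alpha(e)+\psi(g),\qquad\mathbb E\alpha(\xi)+\mathbb E\psi(\hat g)=B(\pi,x),
$$
for all $e\in\{-1,1\}^n$ and all $g$ in the support of $\pi$.

Fix $\epsilon>0$. Let $\mathbf V\in\mathbb R^{nN}$ consist of $N$ independent copies of $V$, so that $J(\mathbf V)=NJ(V)$. Let $T$ consist of the vectors $(g_i(x_t))_{i\le N,\,t\le n}$, with each $g_i$ in the support of $\pi$, for which
$$
\frac1N\sum_{i=1}^N\psi(g_i)\le\mathbb E\psi(\hat g)+\epsilon.
$$
Then $b(T)\le N(B(\pi,x)+\epsilon)$. By the law of large numbers,
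$$
\mathbb E\operatorname{dist}_1(\mathbf V,T)\le2nN\,\mathbb P(\mathbf V\notin T)=o(N).
$$
Apply (11) to $\mathbf V$ and divide by $N$. Letting $N\to\infty$ and then $\epsilon\to0$ gives $J(V)\le108L\,B(\pi,x)$. ∎

*Proof of Cor. 7.* Let $\tilde\ell(y,a)=(y-a)^2$ if $|y-a|\le2$, and $4|y-a|-4$ otherwise. Then $\tilde\ell/4$ is convex and $1$-Lipschitz. Fix $\epsilon>0$. For each of the $N(r)$ covering sets, (5)–(7) give a rule whose expected average $\tilde\ell$-loss exceeds that of each member by at most $C\mathfrak R_n(\mathcal G(f,r),\mu^{\mathbb Z})+\epsilon$.

On forecasts in $[-1,1]$, $\tilde\ell$ is the squared loss, and clipping a forecast to $[-1,1]$ does not increase $\tilde\ell$. Squared loss is $\frac18$-exp-concave on this interval. So the exponentially weighted average of the clipped rules has cumulative loss within $8\log N(r)$ of each of them, on every sequence (Cesa-Bianchi and Lugosi, 2006, §3.3). Now apply Lem. 2, which needs only convexity of the loss. ∎

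*Proof of Thm. 8.* Fix $x=x_1^m$. Choose a finite $\mathcal G_0\subset\mathcal G$ such that each $g$ has some $g'\in\mathcal G_0$ with $\nu_x|g-g'|\le1/16$. The argument for (4), applied to the fixed sequence $x$, gives a prior $q$ on $\mathcal G_0$ with
$$
\max_{g'\in\mathcal G_0}M(g',q,\nu_x)\le Cm\widehat{\mathfrak R}_m(\mathcal G).
$$
By (1) and (3), $M(g,q,\nu_x)\le2M(g',q,\nu_x)+1/2$. By continuity, some prior on $\mathcal G$ with rational weights therefore satisfies
$$
\sup_gM(g,q,\nu_x)\le2Cm\widehat{\mathfrak R}_m(\mathcal G)+1.
$$
Take the first such prior in a fixed enumeration, which makes the choice measurable in $x$.

Run (8) with this prior on times $m+1,\dots,2m$. By (3),
$$
M(g,q,m\hat\mu_2)\le2M(g,q,m\hat\mu_1)+m\hat\kappa_m.
$$
Thm. 11 gives the first claim, and Lem. 2 gives the second. ∎

*Proof of Cor. 9.* Let $N=m/\tau$, and split $X_1^{2m}$ into $\tau$ subsequences of spacing $\tau$. By convexity of the supremum, $\hat\kappa_m$ is at most the average of $\hat\kappa_N$ over these subsequences.

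By successive applications of the coupling lemma of Berbee (1979), each subsequence can be coupled with an i.i.d. sequence from $\mu$ so that each term differs with probability at most $\beta(\tau)$. By (1), changing one of the first $N$ terms changes $\hat\kappa_N$ by at most $12/N$. Changing one of the last $N$ terms changes it by at most $6/N$. ∎

*Proof of Thm. 10(a).* In this proof $m=\lfloor n/3\rfloor$. If $m<d$, the forecast $0$ suffices. Otherwise we build a prior from $X_1^m$ and run (8) on $T=\{2m+1,\dots,3m\}$.

*The one-inclusion rule.* Haussler et al. (1994) proved that if $V\subset\{0,1\}^N$ has VC dimension at most $d$, then the edges of the cube within $V$ can be oriented so that every out-degree is at most $d$. Predict a missing label by following the orientation, and average over orderings of the points.

This gives a $[0,1]$-valued rule $A$ for the concepts $(x,s)\mapsto\mathbf 1\{g(x)>s\}$. It is symmetric in its training sample. On any finite list of points labelled by one concept, its leave-one-out absolute errors sum to at most $d$. It depends on the points only through their set of realizable labellings, so it is measurable.

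*The prior.* Let $S_0,S_1,\dots$ be independent and uniform on $[-1,1]$, independent of the data. For each $j\ge0$ with $N_j:=d2^j\le m$, put
$$
\tau_j=\lfloor m/N_j\rfloor,\qquad w_i=(X_{i\tau_j},S_i),\quad1\le i\le N_j.
$$
Each realizable labelling of these points defines a function into $[-1,1]$,
$$
u(x)=-1+\int_{-1}^1A\big(\text{labelled points};(x,s)\big)\,ds.
$$
By Sauer's lemma there are at most $(e2^j)^d$ such functions. Let $q$ give level $j$ a mass proportional to $2^{-j}$, spread uniformly over its functions.

Fix $g\in\mathcal G$, and let $u_j$ be the level-$j$ function obtained from the labels of $g$. Then $\log(1/q(u_j))\le2d(j+1)$.

*Approximation error.* Fix $j$ and $t\in T$, and put $w_0=(X_t,S_0)$. Let $e_i\in[0,1]$ be the leave-one-out error at $w_i$ within $w_0,\dots,w_{N_j}$.

For $i\ge1$, consider four groups of points: $w_1,\dots,w_{i-1}$; then $w_i$; then $w_{i+1},\dots,w_{N_j}$; then $w_0$. Consecutive groups are at least $\tau_j$ apart in time. So their joint law is within $3\beta(\tau_j)$ of the product of their four laws, and this product is invariant under exchanging $w_0$ and $w_i$. Hence $\mathbb Ee_0\le\mathbb Ee_i+6\beta(\tau_j)$.

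Averaging over $i$ gives $\mathbb Ee_0\le2^{-j}+6\beta(\tau_j)$. Since $g(x)=-1+\int_{-1}^1\mathbf 1\{g(x)>s\}\,ds$,
$$
\mathbb E|g(X_t)-u_j(X_t)|\le2\cdot2^{-j}+12\beta(\tau_j).\tag{12}
$$

Let $\varepsilon=\min_\tau\{d\tau/m+\beta(\tau)\}$, attained at $\tau^*$. If $\varepsilon>1$, the bound $M\le6m$ is enough. Otherwise choose $J\ge0$ with $\varepsilon\le2^{-J}<2\varepsilon$. Then $N_J\le m/\tau^*$, so every level $j\le J$ exists and has $\tau_j\ge\tau^*$. Thus $\beta(\tau_j)\le\varepsilon\le2^{-j}$, and (12) is at most $14\cdot2^{-j}$ for $j\le J$.

*Summing over scales.* Let $\nu=\sum_{t\in T}\delta_{X_t}$, and choose $k_0$ with $2^{k_0}\le\sqrt{d/m}<2^{k_0+1}$. The scales $k<k_0$ contribute at most $\sum_{k<k_0}4m2^k\le4\sqrt{dm}$ to $M(g,q,\nu)$.

For $k=k_0+i$ with $i\ge0$, take $j=\min(2i,J)$ and use
$$
\Phi_k\le2d(j+1)+\nu\phi_k(g-u_j).
$$
This leaves three contributions to $\mathbb EM(g,q,\nu)$.

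- The first terms contribute at most $\sum_i2^{-k_0-i}\,2d(2i+1)\le C\sqrt{dm}$.
- For the second terms with $2i<J$, use $2^{-k}\phi_k(a)\le2^{k+1}|a|$ for $|a|\le2$. They contribute at most $\sum_i2^{k_0+i+1}\,14m\,4^{-i}\le C\sqrt{dm}$.
- The remaining second terms all involve $u_J$. By (1), they contribute at most $4\,\mathbb E\nu|g-u_J|\le112m\varepsilon$.

So $\mathbb EM(g,q,\nu)\le C(\sqrt{dm}+m\varepsilon)$. Thm. 11 and Lem. 2 give the claim for a forecaster which uses the variables $S_i$. Averaging the forecast over them removes the randomization and does not increase the risk. ∎

*Proof of Thm. 10(b).* Let $\mathcal X=\{*\}\cup(\{1,\dots,d\}\times[0,1])$. For a vector $\theta$ of $d$ dyadic rationals in $[0,1)$, put $g_\theta(*)=1$. Put $g_\theta(i,x)=1$ if $x\le\theta_i$, and $-1$ otherwise. This class has pseudo-dimension $d$.

For $\pm1$ outcomes, the absolute loss of a forecast clipped to $[-1,1]$ is twice the error of a randomized classifier. The classical i.i.d. lower bound (Devroye et al., 1996, Ch. 14) therefore gives $c\sqrt{d/n}$. Let $\varepsilon=\min_\tau\{d\tau/n+b(\tau)\}\le2$. It remains to prove a lower bound $c\varepsilon$, and we may assume $\varepsilon>4d/n$.

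*The process.* Put $K=\lfloor n\varepsilon/(2d)\rfloor$ and $p=\varepsilon/(8K)$. Then
$$
\frac{n\varepsilon}{4d}\le K\le n,\qquad b(K)\ge\frac\varepsilon2,\qquad\frac pd\le\frac1{2n}.
$$
Let each $\theta_i=0.\theta_{i1}\cdots\theta_{iK}$ have $K$ binary digits. Draw i.i.d. marks $\zeta_t$, equal to $0$ with probability $1-p$ and to each of $1,\dots,d$ with probability $p/d$.

If $\zeta_{t-K+1},\dots,\zeta_t$ all vanish, set $X_t=*$. Otherwise let $\zeta_{t-a+1}=i$ be the latest nonzero one, and set
$$
X_t=\big(i,\ 0.\theta_{i1}\cdots\theta_{i,a-1}1\big).
$$
Set $Y_t=g_\theta(X_t)$, which in the second case equals $2\theta_{ia}-1$. Each nonzero mark thus starts a binary search for one threshold. The process is stationary, and $R(g_\theta)=0$.

*Mixing.* The coefficients of $(Z_t)$ vanish at lags $\tau\ge K$. Moreover, outside an event of probability $pK$, the future $Z_1^\infty$ agrees with a function of $\zeta_1^\infty$, which is independent of the past. So every coefficient is at most $2pK=\varepsilon/4\le b(K)$. As $b$ is nonincreasing, the mixing constraint holds.

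*Risk.* We have $\mathbb P(X_{n+1}\ne*)=1-(1-p)^K\ge\varepsilon/16$. Condition on the time and the value $i$ of the mark responsible for $X_{n+1}$. At most $2n$ earlier marks influence the data, and they remain i.i.d. None of them equals $i$ with probability at least $(1-\frac1{2n})^{2n}\ge1/4$.

Now draw the digits of $\theta$ uniformly, independently of the marks. On the event just described, which has probability at least $\varepsilon/64$, the data $(Z_1^n,X_{n+1})$ do not involve the digit which determines $Y_{n+1}$. Every forecast then has conditional expected loss at least $1$. Hence the excess risk is at least $\varepsilon/64$ for some $\theta$. ∎
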